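# Minimum vertex cover problems on random hypergraphs: replica symmetry and the sum-of-squares hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the sum-of-squares hierarchy estimates the minimum vertex cover of a sparse random $\alpha$-uniform hypergraph. We prove that, for every edge size and every constant average degree, no fixed level of the hierarchy asymptotically improves on the best replica symmetric bound. We then show that the hierarchy first fails exactly at the leaf removal threshold $e/(\alpha-1)$. Up to this average degree, every level $D\ge\alpha$ is asymptotically exact. Beyond it, every fixed level misses the optimum by at least a positive fraction of the vertices, and the fraction does not depend on the level. This gap is proved for all average degrees above $e$ when $\alpha=2$, and on an interval immediately above the threshold for each $\alpha\ge3$.

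---

To solve an optimization problem, one has to find a good solution and to prove that no better one exists. For NP-hard problems such as the minimum vertex cover problem (min-VC) [1], the second task is usually attacked by convex relaxations. The strongest standard family is the sum-of-squares (SoS) hierarchy [2]. Each of its levels is a semidefinite program of polynomial size. Its fixed levels dominate the linear programming (LP) relaxation and the fixed levels of the Lovász–Schrijver and Sherali–Adams hierarchies [3].

On random instances, statistical mechanics suggests where such methods stop working. The replica symmetric (RS) solution of the min-VC on random graphs loses its stability at average degree $e$ [4], where the leaf removal algorithm starts to leave a large core [5]. Takabe and Hukushima found the same coincidence on $\alpha$-uniform hypergraphs at $e/(\alpha-1)$, and asked how far it extends to other algorithms [6]. Simulations and replica calculations support it for LP relaxations [7,8].

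For the SoS hierarchy, the known lower bounds concern a different regime. They treat constraint satisfaction problems that support pairwise independence [9] and graphs of growing degree [10]. For graphs of constant average degree $c$, Kothari, Potechin and Xu showed that level $D$ cannot rule out independent sets with density of order $c^{-1/2}D^{-4}$ [11]. This gives a gap only when $c$ is large in terms of $D$. Gaps on 3- and 4-regular graphs have been derived from a hardness conjecture [12]. These results leave open whether higher levels stay exact far beyond the leaf removal threshold.

In this Letter, we prove that raising the level does not move the threshold at all. The main idea is to regard the cavity fields of an RS solution as hidden random variables. Even when the solution is unstable, monotonicity makes their correlations square-summable after a small regularization. We use this to build a fictitious vertex cover of the RS size that the hierarchy accepts.

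Let $\alpha\ge2$, $k=\alpha-1$ and $c>0$. The hypergraph $G$ has $N$ vertices, and each $\alpha$-subset is an edge independently with probability $c\,k!/N^k$. It converges locally to the *Poisson tree*, in which a vertex has $\mathrm{Poisson}(c)$ child edges, each with $k$ child vertices. Let $\tau$ be the minimum size of a vertex set meeting every edge, and put $x_c=\liminf_N\mathsf E\tau/N$. By Azuma's inequality, $\tau-\mathsf E\tau=o(N)$ with high probability (w.h.p.).

Let $\nu_i\in\{0,1\}$ indicate that vertex $i$ is uncovered. A *pseudo-expectation of level $D$* is a linear functional $\tilde{\mathsf E}$ on the functions of degree at most $2D$ on the Boolean cube, such that $\tilde{\mathsf E}1=1$ and $\tilde{\mathsf E}f^2\ge0$ whenever $\deg f\le D$. The SoS estimate $\tau_D$ is the minimum of $\tilde{\mathsf E}\sum_i(1-\nu_i)$ over the pseudo-expectations that vanish on every monomial containing an edge. Thus $\tau_D\le\tau_{D+1}\le\tau$.

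The zero-temperature cavity equations for vertices $i$ and edges $a$ are
$$
h_{i\to a}=\Big(1-\sum_{a'\ni i,\ a'\ne a}u_{a'\to i}\Big)^+,\qquad u_{a\to i}=\min_{j\in a\setminus i}h_{j\to a}.\tag{1}
$$
Given a law $\mu$ on $[0,1]$, let $u$ and $Y$ be the minima of $k$ and of $\alpha$ independent samples. Let $S$ be the sum of $\mathrm{Poisson}(c)$ independent copies of $u$, and let $X=(1-S)^+$. The RS estimate and its best value are
$$
x(\mu)=1-\mathsf EX-\frac{ck}{\alpha}\,\mathsf EY,\qquad x_{\rm RS}=\sup_\mu x(\mu).\tag{2}
$$
We call $\mu$ an *RS solution* if $X$ has law $\mu$. The solution supported on $\{0,1\}$ gives the formula of Ref. [6],
$$
x_0=1-p-\frac{ck}{\alpha}p^\alpha,\qquad p=\psi(p),\qquad \psi(z)=e^{-cz^k}.\tag{3}
$$
Put $c_*=e/k$. Our results are as follows.

**Theorem 1.** *For all $\alpha\ge2$, $c>0$, $\varepsilon>0$ and every fixed $D$, w.h.p. $\tau_D\le(x_{\rm RS}+\varepsilon)N$. Moreover $x_{\rm RS}\le x_c$. Hence a fixed level can be asymptotically exact only if the RS bound is exact.*

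**Theorem 2.** *(a) If $c\le c_*$ and $D\ge\alpha$, then $\tau_D/N$ and $\tau/N$ both converge in probability to $x_0$.*

*(b) There is $c_\alpha\in(c_*,\infty]$, with $c_2=\infty$, with the following property. For each $c\in(c_*,c_\alpha)$ there is $\delta>0$ such that, for every fixed $D$, w.h.p. $\tau_D\le\tau-\delta N$.*

Part (a) is the leaf removal result of Refs. [5,6], and we include a short proof for all $\alpha$. The inequality $x_{\rm RS}\le x_c$ is the usual interpolation bound. The new statements are the upper bounds on $\tau_D$.

We begin with the statistical-mechanical side, and select an RS solution by adding noise. Fix an integer $n\ge2$, and put
$$
\mathcal H=\{0,n^{-2},2n^{-2},\dots,1\},\qquad \beta=\frac1{2n|\mathcal H|}.
$$
Replace the constant $1$ in Eq. (1) by a weight $w_i$, uniform on the $n$ largest points of $\mathcal H$. (The recursion with random weights is studied in Ref. [13].) In addition, *reset* each vertex with probability $1/n$. A reset vertex ignores its inputs and sends independent uniform elements of $\mathcal H$. The weight, the reset decision and the reset values form the *noise* $\xi_i$. By Brouwer's theorem, the noisy recursion has an invariant law $\mu_n$. Each positive point has $\mu_n$-mass at most $1/n$.

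On the Poisson tree, let the vertices of generation $R$ send independent samples of $\mu_n$. Let $\pi_n^R$ be the conditional law of the root's message given the tree alone, so that the noise is averaged. This is a bounded martingale in $R$. Its limit $\pi_n$ has mean $\mu_n$ and obeys the noisy recursion for laws.

By compactness, along a subsequence of $n$ the random law $\pi_n$ converges in distribution to a random law $\pi$ on $[0,1]$. We fix this subsequence, and from now on
$$
\mu=\mathsf E\pi=\lim\mu_n .
$$
Continuity of Eq. (1) gives the following property.

$(\ast)$ If each input of $X$ is drawn from its own independent copy of $\pi$, then the conditional law of $X$ given these copies is distributed as $\pi$.

In particular, $\mu$ is an RS solution. In physical terms, $\pi$ is a survey without reweighting [14].

We also need the messages as a random process. Consider a locally finite factor tree, whose nodes are the vertices and the edges. We call its links *bonds*. We allow the reset probability and the reset laws to vary, provided that each value is sent along each bond through a reset with probability at least $\beta$.

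Suppose that laws are assigned to the directed bonds *consistently*: at each node, independent inputs with the assigned laws produce outputs with the assigned laws. Kolmogorov's theorem then gives a *message process* obeying the noisy recursion. In this process, for every finite subtree, the entering messages and the noises inside are independent. This is a recursive tree process in the sense of Ref. [15]. On a rooted tree one may keep only the messages directed to the root.

Take two bonds $b,b'$. Freeze the noises of the nodes between them and the messages entering these nodes from the side. The message leaving along $b'$ is then a monotone function of the message entering along $b$, and the direction of monotonicity depends only on the path. Let $\rho(b,b')$ be the probability that this function is not constant on $\mathcal H$, and put $\rho(b,b)=1$.

**Lemma 1.** *The function $\rho$ is symmetric, and $\rho(b,b'')\le\rho(b,b')\rho(b',b'')$ when $b'$ lies between $b$ and $b''$. For a fixed message along $b'$,*
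$$
\sum_b\rho(b,b')^2\le 2n^4/\beta,\tag{4}
$$
*where $b$ runs over the bonds along which the upstream vertices send their messages toward $b'$.*

*Proof.* Consider a threshold $t\in(0,1)\setminus\mathcal H$ on the output of a node.

- At a vertex that is not reset, let $v$ be the weight minus the side inputs. If $t<v$, the output exceeds $t$ exactly when the input is below $v-t$. We say that $t$ *passes* to $v-t$.
- At an edge, let $v$ be the least side input, with $v=1$ if there is none. If $t<v$, then $t$ passes to $t$.

In all other cases, the event that the output exceeds $t$ does not depend on the input. The function along a path is therefore nonconstant exactly when some threshold passes through all its nodes. Passing is a symmetric relation at each node, so $\rho$ is symmetric. The product bound holds because disjoint parts of a path have independent data.

Let $Z\in[0,1]$ be the fixed message, and let vertex $i$ send toward it along $b$. The events that $i$ sends $0$ through a reset, and that it sends $1$ through a reset, each have probability at least $\beta$. By monotonicity, the means of $Z$ on these events differ by at least $\rho(b,b')/n^2$. Hence
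$$
\operatorname{Var}\mathsf E[Z\mid\xi_i]\ge\beta\rho(b,b')^2/(2n^4).
$$
The noises are independent, so these variances sum to at most $\operatorname{Var}Z\le1$. ∎

Equation (4) is a version of the bound on the squared influences of a monotone function [16]. It needs no stability assumption, because the other messages are averaged before the square is taken.

The next three lemmas show that $x(\mu)$ is strictly too small above the threshold.

**Lemma 2.** *We have $x_{\rm RS}\le x_c$. If $\pi$ is not almost surely a point mass, then $x(\mu)<x_c$.*

*Proof.* We use the interpolation method [17]. For $y>0$, let $(E_\gamma)$ be a Poisson process on $\mathbb R$ with intensity $e^{-yx}dx$. Adding bounded i.i.d. marks $Z_\gamma$ to its points is equivalent in law to a shift by $y^{-1}\ln\mathsf Ee^{yZ}$.

An ordinary vertex has cost $1$. An auxiliary vertex draws a copy of $\pi$, and then draws from it an independent cost for each $\gamma$. At time $t\in[0,1]$, take Poisson numbers of edges of three kinds:

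- with $\alpha$ uniform ordinary vertices, with mean $tcN/\alpha$;
- with one uniform ordinary vertex and $k$ new auxiliary vertices, with mean $(1-t)cN$;
- with $\alpha$ new auxiliary vertices, with mean $tckN/\alpha$.

Let $\mathcal E(t)$ be the expected minimum, over $\gamma$ and over covers, of the cost minus $E_\gamma$.

Given the system, let $P(s)$ be the probability that forcing a uniform ordinary vertex into the cover raises the minimum by more than $s$. Define $Q(s)$ likewise for a new auxiliary vertex. A new edge raises the minimum by the least of the increments of its vertices. Therefore
$$
\mathcal E'(t)=\frac{cN}{\alpha}\,\mathsf E\int_0^1\big(P^\alpha-\alpha PQ^k+kQ^\alpha\big)\,ds\ge0 .
$$
At $t=0$ each ordinary vertex contributes $\min(1,S)=1-X$. At $t=1$ the ordinary part can be coupled with $G$ up to $o(N)$ edges. Let $\langle\cdot\rangle$ and $\operatorname{Var}$ be conditional on the copies of $\pi$. Comparing the two ends gives
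$$
\begin{aligned}
x_c&\ge1-\frac1y\mathsf E\ln\langle e^{yX}\rangle+\frac{ck}{\alpha y}\mathsf E\ln\langle e^{-yY}\rangle\\
&=x(\mu)+\frac y2\Big(\frac{ck}\alpha\mathsf E\operatorname{Var}Y-\mathsf E\operatorname{Var}X\Big)+O(y^2).
\end{aligned}\tag{5}
$$
This holds with any law in place of $\pi$, so letting $y\to0$ gives $x_c\ge x_{\rm RS}$. It remains to show that the bracket is positive when $\pi$ is not a point mass.

Take two copies of every input. They are equal with probability $\theta$, and otherwise independent given their copy of $\pi$. The probability that they exceed $s$ and $t$, respectively, is $H_\theta=H_0+\theta V$, where
$$
H_0(s,t)=\mathsf E\big[\pi(s,1]\,\pi(t,1]\big],\qquad V(s,t)=\mathsf E\operatorname{Cov}_\pi(1_{h>s},1_{h>t}).
$$
Let $X,X'$ and $Y,Y'$ be the resulting pairs, and put $\mathcal B(\theta)=\mathsf EXX'-\frac{ck}\alpha\mathsf EYY'$. The bracket equals $\mathcal B(0)-\mathcal B(1)$.

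Put $J_\theta(s,t)=\Pr(X>s,X'>t)$. We have $\mathsf EYY'=\iint H_\theta^\alpha$. One more edge changes $X$ into $X-\int1_{X>s}1_{u>s}\,ds$. The joint tail of $(u,u')$ is $H_\theta^k$, and its marginals do not depend on $\theta$. Differentiating the Poisson average thus gives $\partial_\theta\mathsf EXX'=c\iint J_\theta\,\partial_\theta H_\theta^k$, and
$$
\mathcal B'(\theta)=ck\iint(J_\theta-H_\theta)H_\theta^{k-1}V.
$$

Expand the indicators $1_{X>t}$ in the Hoeffding decomposition with respect to the inputs. By $(\ast)$, we get $J_\theta=H_0+\sum_{j\ge1}\theta^jV_j$, where the kernels $V_j$ are positive semidefinite and sum to $V$. Put $F(t)=\mu(t,1]$, which is at least $e^{-c}$ for $t<1$. The kernels $H_\theta-F\otimes F$ and $V-V_j$ are positive semidefinite. The Schur product theorem gives
$$
-\mathcal B'(\theta)\ge ck\sum_{j\ge2}(\theta-\theta^j)\iint V_j^2\,(F\otimes F)^{k-1}.
$$
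The kernels are right-continuous, so it suffices to show that $V_j(t,t)>0$ for some $t$ and some $j\ge2$.

A $\{0,1\}$-valued sum of functions of single independent variables depends on at most one of them. So we need only that, with positive probability, $1_{X>t}$ depends on two inputs for some rational $t$.

If $k\ge2$, choose a rational $s$ such that $0<\pi[0,s)<1$ with positive probability. Take a single edge whose $k$ laws all have this property, and let $t=1-s$.

If $k=1$, a single child reflects its law by $h\mapsto1-h$. Hence, with positive probability, $\pi$ is not a point mass and its support starts below $1/2$. Take two such children, and take $1-t$ slightly above the sum of the two starting points. ∎

**Lemma 3.** *If $\pi$ is almost surely a point mass, then*
$$
ck\int_0^1F\le\int_0^1F^{1-k}.\tag{6}
$$

*Proof.* For fixed $n$, run two message processes on the Poisson tree, independent given the tree. Let $h,h'$ be the messages of the root. For functions on $(0,1)^2$, extended by zero, define
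$$
(\mathcal Cf)(s,t)=\mathsf E\big[f(h-s,h'-t);\ \text{neither copy of the root is reset}\big],
$$
and put $A(s,t)=ck\Pr(h>s,h'>t)^{k-1}>0$. The operator $\mathcal C$ is symmetric, being an average of reflections.

Let $\Theta_\ell(s,t)$ be the expected number of vertices of generation $\ell$ whose outgoing bond is reached by the threshold $s$ in the first process and by $t$ in the second. Decomposing at the first generation gives $\Theta_{\ell+1}=\mathcal C(A\Theta_\ell)$, with $\Theta_0=1$. Equation (4) gives $\Theta_\ell\le2n^4/\beta$ for every $\ell$.

The operator $\mathcal CA$ preserves positivity and is self-adjoint for the weight $A$. By the Schur test, all its powers have norm at most $2n^4/\beta$. Its norm is therefore at most $1$, which gives
$$
\iint f\,\mathcal Cf\le\iint f^2/A.
$$
Let $f$ be the indicator of $\{|s-t|<\eta,\ s,t<1-\eta\}$. As $n\to\infty$, the pair $(h,h')$ converges in law to two equal samples of $\mu$. On the support of $f$, the function $A$ stays bounded away from zero, because the root may have no children. It converges almost everywhere to $ckF(\max(s,t))^{k-1}$. The left side tends to $2\eta\int F+O(\eta^2)$. Dividing by $2\eta$ and letting $\eta\to0$ proves Eq. (6). ∎

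**Lemma 4.** *There is $c_\alpha>c_*$, with $c_2=\infty$, such that every RS solution violates Eq. (6) when $c_*<c<c_\alpha$.*

*Proof.* Write $\bar h=\int F$, $g=F-\bar h$ and $\Lambda=ck\bar h^k$. If $g=0$, then $\bar h=p$ and $\Lambda e^\Lambda=ck>e$. Hence $\Lambda>1$, and Eq. (6) fails.

Otherwise, put $J=\mathsf E[h(1-h)]=\int(1-2t)g>0$ and $\Psi(t)=\int_0^tg$. Size-biasing the Poisson sum gives $J=\mathsf E[S(1-S)^+]=c\,\mathsf E[u(h-u)^+]$, where $h\sim\mu$ is independent of $u$. Integration by parts turns this into
$$
J=c\int_0^1(F^k-\bar h^k)\big[\bar h(1-2t)-\Psi-tg\big]\,dt.\tag{7}
$$
Here the square bracket is the derivative of $t\int_t^1F$, so its integral is zero. Note also that $\int g\Psi=0$.

For $k=1$, Eq. (7) reads $(\Lambda-1)J=c\int tg^2>0$. Thus $\Lambda>1$, and Eq. (6) fails.

For $k\ge2$, let $c\downarrow c_*$. The error terms below are uniform over RS solutions, and $\|\cdot\|$ is the $L^2$ norm.

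In the variable $ckz^k$, the map $\psi$ becomes $v\mapsto cke^{-v}$. The derivative of its second iterate is at most $ck/e$, with equality at no more than one point. So for $c\le c_*$, the point $p$ is the only fixed point of $\psi\circ\psi$, and $\psi(\psi(z))<z$ for $z>p$. Every RS solution satisfies
$$
F(1^-)=\psi(F(0))\le F(0)\le\psi(F(1^-)).
$$
It follows that $F$ converges uniformly to $p_*=e^{-1/k}$.

Next we show that $g$ is nearly odd about $1/2$. Interpolate linearly between the jump intensity $c\bar h^k\delta_1$ and that of $S$, and let $S_\theta$ be the corresponding Poisson sum. Differentiating $\Pr(S_\theta<1-t)$ gives, for almost every $t$,
$$
F(t)-e^{-c\bar h^k}=-c\int_0^1\mathsf E\big[(F^k-\bar h^k)(1-t-S_\theta);\ S_\theta<1-t\big]\,d\theta .
$$
Here $\Pr(S_\theta=0)=p_*+o(1)$, $\Pr(0<S_\theta<1)=o(1)$ and $c(F^k-\bar h^k)=(p_*^{-1}+o(1))g$. Subtracting the means gives $\|g+g(1-\cdot)\|=o(\|g\|)$. Consequently $\int(1-2t)g^2=o(\|g\|^2)$.

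Expanding $F^k$ to second order in Eq. (7) now yields
$$
(\Lambda-1)J=\Big(\frac1{2p_*}+o(1)\Big)\|g\|^2.
$$
Since $0<J\le\|g\|$, we get $\Lambda\ge1+\|g\|/3$ for $c$ close to $c_*$. On the other hand, Eq. (6) would give $\Lambda\le\bar h^{k-1}\int F^{1-k}=1+O(\|g\|^2)$. ∎

Together, Lemmas 2–4 give
$$
x(\mu)<x_c\qquad\text{for }c_*<c<c_\alpha.\tag{8}
$$

We now consider the algorithms, starting with leaf removal.

*Proof of Theorem 2(a).* Start with all messages undecided. In successive rounds, give a message the value $0$ or $1$ as soon as Eq. (1) forces it from the messages already decided. On the Poisson tree, the probabilities that $h$ is eventually set to $1$, and that it is never set to $0$, are exchanged by $\psi$. For $c\le c_*$ both therefore equal $p$. So all but $o(N)$ messages of $G$ are decided w.h.p.

Let $t(i)$ be the first time at which $i$ receives a $1$. If it is finite, $i$ *picks* an edge that sent a $1$ at that time.

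Distinct picked edges are disjoint. Indeed, suppose that $a$ and $a'$, picked by $i$ and $i'$, share a vertex $z$, and assume without loss of generality that $z\ne i$. Then $u_{a'\to z}=0$ was decided before $t(i)$, so $z\ne i'$. This $0$ can only come from $i'$, so $t(i')<t(i)$. By symmetry $t(i)<t(i')$, which is absurd.

From each picked edge, cover one picker with the least $t$. This covers every edge $a$ that has a vertex with finite $t$. To see this, let $i$ minimize $t$ in $a$, and let $a'$ be its pick. If $a'\ne a$ and $i$ is not covered, another picker $z$ of $a'$ has $t(z)\le t(i)$. Then $u_{a\to i}=0$ was decided before $t(z)$, contradicting the choice of $i$. Every edge whose inputs are all decided has a vertex with finite $t$, so only $o(N)$ edges remain uncovered.

An edge is picked more than once exactly when its $\alpha$ inputs all equal $1$, and then it is picked $\alpha$ times. The number of picked edges is thus $N(1-p-k\frac c\alpha p^\alpha)+o(N)=x_0N+o(N)$. This bounds $\tau$ from above, up to $o(N)$. It bounds $\tau_D$ from below, because for $D\ge\alpha$ a pseudo-expectation restricts to a true distribution on each edge. ∎

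To bound $\tau_D$ from above, we turn a message process into spins. Put $\sigma_i=1$ if $i$ is not reset and $w_i>\sum_{a\ni i}u_{a\to i}$, and put $\sigma_i=-1$ otherwise. No edge has all its spins equal to $1$, since each of its inputs would then exceed the minimum of the others.

For a finite set $U$ of vertices, let $\kappa(U)$ be the joint cumulant of its spins. Let $[U]$ be the smallest subtree containing $U$, and let $\ell(U)$ be its number of bonds.

**Lemma 5.** *Suppose that the factor tree has degrees at most $\Delta$. For every $D$, there are $C$ and $\lambda<1$, depending only on $n,\alpha,\Delta,D$, such that*
$$
\sum_{U:\ 2\le|U|\le2D,\ z\in[U],\ \ell(U)=\ell}\kappa(U)^2\le C\lambda^\ell\tag{9}
$$
*for every node $z$ and every $\ell$.*

*Proof.* Constants may change from line to line. Each bond omitted from Eq. (4) is adjacent to an included bond closer to $b'$, or is $b'$ itself. With the symmetry of $\rho$, this gives $\sum_{b'}\rho(b,b')^2\le C$ over all bonds. Let $s_\ell$ be the part of this sum at distance at least $\ell$. The product bound gives $s_\ell\le C(s_\ell-s_{\ell+1})$, so $s_\ell$ decays exponentially.

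Let $Z_b$ be the pair of messages on $b$. Its two components are independent, and each value of $Z_b$ has probability at least $\beta^\alpha$. The noises and inward messages on the two sides of $b$ are independent, and each side determines one component of $Z_b$. Hence the two sides are conditionally independent given $Z_b$.

Write the joint law of $(Z_b,Z_{b'})$ as the product of its marginals times $1+K_{bb'}$, and put $r(b,b')=\max|K_{bb'}|$. For a path of bonds $b=b_0,\dots,b_\ell=b'$ with $\ell\ge1$, we claim that
$$
r(b,b')\le C\sum_{j=1}^\ell\rho(b_0,b_{j-1})\,\rho(b_j,b_\ell).\tag{10}
$$
Fix the two messages entering the path. Let $f$ and $g$ be the indicators that the messages leaving along $b'$ and $b$ take given values. Their means differ from the unconditional probabilities by at most $\rho(b,b')\le\rho(b_1,b_\ell)$.

Now reveal the data of the nodes in order, starting from $b$. The $j$th martingale difference of $f$ is at most $\rho(b_j,b_\ell)$ in absolute value. That of $g$ is at most $1$, and it vanishes unless the function from $b_{j-1}$ to $b_0$ is nonconstant. So $|\operatorname{Cov}(f,g)|$ is at most the sum in Eq. (10), which proves the claim. It follows that the sum of $r(b,b')^2$ over the bonds $b'$ at distance $\ell$ from $b$ decays exponentially.

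Cut $[U]$ at $z$, at the points of $U$ and at its branch points. This gives at most $4D$ segments, each with a kernel $K$ between its end bonds. By conditional independence, the law at the cut nodes is the product of their separate laws and of the factors $1+K$.

Replace each nonzero $K$ by $tK/r$, with a separate variable $t$ for each segment. Then $\kappa(U)$ becomes a polynomial in these variables, of bounded degree and with bounded coefficients. It vanishes if any variable is zero, since the moments then factor across that segment. Hence $|\kappa(U)|\le C\prod r$, the product being over the segments. Summing the squares over the segments, successively from the leaves toward $z$, proves Eq. (9). ∎

The next lemma is the tool that moves such spins from a tree to a finite graph. Its proof uses Wick polynomials [18], the cluster localization of many-body operators [19], and a local square root of a covariance, as in constructions of Gaussian waves [20]. Truncating cumulants is related to the connected truncation of Ref. [10]. We write $\sigma_A=\prod_{i\in A}\sigma_i$.

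**Lemma 6.** *Let $\Gamma$ be a finite connected factor graph with degrees at most $\Delta$, and let $T$ be its universal cover. Consider random spins on $T$ whose law is invariant under the covering transformations and satisfies Eq. (9). Flip each spin independently with probability $\epsilon\in(0,1/2)$. Let $\eta,r_0>0$. If the girth of $\Gamma$ is large enough in terms of $\Delta,D,C,\lambda,\epsilon,\eta,r_0$, then $\Gamma$ has a pseudo-expectation of level $D$ whose moments on sets of diameter at most $r_0$ are within $\eta$ of those of the flipped spins.*

*Proof.* All constants are independent of $\Gamma$, and the girth is chosen last. We use two elementary norm bounds.

(N1) Say that a matrix indexed by sets of bounded size has *range* $r$ if it vanishes between sets at Hausdorff distance greater than $r$. Its norm is then at most $C(r)$ times its largest entry.

(N2) Suppose that a matrix is a sum of pieces of norm at most $s$, and that each row and each column meets at most $q$ pieces. Then its norm is at most $qs$.

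*The moment matrix.* Let $\kappa$ now be any function on the nonempty sets of at most $2D$ vertices. Let $m(A)$ be the sum, over the partitions of $A$, of the product of $\kappa$ over the blocks. Define $\bar m$ in the same way from $-\kappa$, and put $\tilde{\mathsf E}\sigma_A=m(A)$. The Wick polynomials $\sum_{I\subseteq A}\bar m(A\setminus I)\sigma_I$ form a triangular basis, with Gram matrix
$$
M(A,A')=\sum_{I\subseteq A,\ I'\subseteq A'}\bar m(A\setminus I)\,\bar m(A'\setminus I')\,m(I\triangle I').
$$
Expand this in products of $\kappa$. In each term, every point of $A\triangle A'$ lies in exactly one block. A block inside $A\setminus A'$ can be moved between the first and third factors, which reverses the sign. The same holds for $A'\setminus A$ and the second factor. So only those terms survive in which every block meets both $A$ and $A'$.

In particular the empty set decouples. Let $M_j$ be the matrix on sets of sizes $1,\dots,j$. We must make $M_D$ positive on $\Gamma$. If $\kappa$ vanishes on sets of diameter greater than $r$, then $M$ has range $r$. In that case its entries also factor over parts of $A\cup A'$ that are more than $r$ apart.

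*Estimates on the tree.* For $a,a'\ge1$ with $a+a'\le2D$, form the matrix $\kappa(A\cup A')$ on sets of sizes $a$ and $a'$, with zero entries for intersecting pairs. We call these matrices *flattenings*. Let $\|\kappa\|$ be the largest of their norms and of $\sup_i|\kappa(\{i\})|$.

The map $\kappa\mapsto M_D$ is bounded and Lipschitz on bounded sets for this norm. To see this, pass to ordered tuples, and fix the pattern of coincidences and of blocks in a surviving term. The term is block diagonal in the common points of $A$ and $A'$. For fixed common points, it is a tensor product of scalars and of submatrices of flattenings. Distinctness within a tuple is imposed by a projection. Each condition that a row coordinate differs from a column coordinate subtracts a block-diagonal part, and so at most doubles the norm. Finally, the term is multilinear in its factors $\kappa$.

Let $\kappa_*$ be the cumulants of the flipped spins. They satisfy Eq. (9), since flipping multiplies $\kappa(U)$ by $(1-2\epsilon)^{|U|}$. Root $T$ anywhere, and group the sets with $\ell(U)=\ell$ by the node of $[U]$ nearest to the root. Each row or column of a flattening meets at most $\ell+1$ groups. Equation (9) bounds the Hilbert–Schmidt norm of each group. By (N2), these sets contribute at most $C'(\ell+1)\lambda^{\ell/2}$ to the norm. Thus $\|\kappa_*\|$ is bounded, and truncation at a large diameter changes $\kappa_*$ arbitrarily little.

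For $\kappa_*$ we have $M_D\succeq2\gamma$ with a constant $\gamma\in(0,1)$. Indeed, given the unflipped spins, the flipped spins are independent with variance $4\epsilon(1-\epsilon)$. So the $L^2$ norm of a polynomial controls the $\ell^2$ norm of its coefficients of top degree. Since $M_D$ is bounded, we may subtract the corresponding Wick polynomials and repeat in lower degrees.

Start with a truncation of $\kappa_*$. We shall make $D$ corrections, each invariant, supported on sets of bounded diameter, and arbitrarily small in $\|\cdot\|$. We can therefore keep $M_D\succeq\gamma$ on $T$ and keep the moments within $\eta$. For large girth, such functions $\kappa$ descend to $\Gamma$, and computations inside bounded neighborhoods agree on $\Gamma$ and $T$.

*The induction.* Put $\gamma_0=\gamma$. Suppose that $\kappa$ vanishes beyond diameter $r$, and that $M_{j-1}\succeq\gamma_{j-1}$ on $\Gamma$, where $0<\gamma_{j-1}\le\gamma$. This is vacuous for $j=1$. We shall alter $\kappa$ only on sets of size $2j$. Put $\gamma'=\gamma_{j-1}^j/2$, and write
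$$
M_j=\begin{pmatrix}M_{j-1}&B\\B^{\mathsf T}&Q\end{pmatrix},\qquad P=\begin{pmatrix}-q_1(M_{j-1})B\\ 1\end{pmatrix},\qquad\Sigma=P^{\mathsf T}M_jP .
$$
Here $q_1$ is a polynomial approximating $1/x$ so closely that, on $\Gamma$, the matrix $\Sigma$ is within $\gamma'/4$ of the Schur complement $Q-B^{\mathsf T}M_{j-1}^{-1}B$. The matrices $P$ and $\Sigma$ have bounded range, and $\Sigma\succeq\gamma$ on $T$. Let $L$ be a large length.

*Sets of large diameter.* We claim that on $\Gamma$, the restriction of $M_j$ to sets of diameter greater than $L/4$ is at least $\gamma'$.

Choose a uniform integer $R\in[1,L/(4j)]$. Call a set *good* if no two of its points have distance in $(R,R+4r]$. Join its points at distance at most $R$ into clusters. There are at least two clusters, so each has size at most $j-1$.

If two good sets are within Hausdorff distance $r$, their clusters correspond in a unique way, and their entry of $M_j$ is the product of the entries for corresponding clusters. The matrix on good sets is therefore a principal submatrix of the direct sum of the symmetric tensor powers of $M_{j-1}$, of orders $2,\dots,j$. It is at least $\gamma_{j-1}^j$.

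Each set is good with probability $1-O(1/L)$. Averaging over $R$ and using (N1) proves the claim for large $L$. Since $P$ has bounded range, it follows that $\Sigma\succeq\gamma'$ on the sets of diameter at least $L/2$.

*Sets of small diameter.* Let $\vartheta(A)$ increase linearly from $0$ to $\pi/2$ as the diameter of $A$ goes from $L/2$ to $L$, and be constant outside this interval. Define the diagonal matrices $\phi=\cos\vartheta$ and $\chi=\sin\vartheta$. The matrix $\Sigma-\phi\Sigma\phi-\chi\Sigma\chi$ has entries
$$
\Sigma(A,A')\big[1-\cos(\vartheta(A)-\vartheta(A'))\big].
$$
By (N1), its norm is at most $\gamma'/4$ for large $L$. Fix such an $L$.

Let $\Sigma_L$ be the restriction of $\Sigma-\gamma'$ to sets of diameter at most $L$. It is bounded, and it is positive on $T$. Given $\zeta>0$, approximate the square root by a polynomial $q_2$ so that
$$
K=\phi\,\big(q_2(\Sigma_L)^2-\Sigma_L\big)\,\phi
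$$
has norm at most $\zeta$ on $T$. Its entries are then at most $\zeta$ on $\Gamma$ as well. A square is positive on any graph, so on $\Gamma$
$$
\Sigma+K\succeq\gamma'\phi^2+\gamma'\chi^2-\gamma'/4=3\gamma'/4 .
$$

For $|U|=2j$, add to $\kappa(U)$ the sum of $K(I,I')$ over the unordered splittings of $U$ into two $j$-sets. In $M_j$, this changes only the entries $Q(A,A')$ with $A\cap A'=\emptyset$, by the amount added to $\kappa(A\cup A')$.

The change differs from $K$ in two ways. Intersecting pairs are omitted, and splittings other than $\{A,A'\}$ are included. In such a splitting, both parts meet both $A$ and $A'$. Since $K$ involves only sets of diameter at most $L$, both errors have range $L$. By (N1) their norm is at most $C(L)\zeta$, which is below $\gamma'/4$ for small $\zeta$. The new Schur complement is thus at least $\gamma'/4$, and $M_j\succeq\gamma_j$ on $\Gamma$ for a constant $\gamma_j\in(0,\gamma]$.

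It remains to check that the correction is small in $\|\cdot\|$ on $T$. In a flattening, the terms in which neither $I$ nor $I'$ is divided between row and column give $K$ with its intersecting pairs removed. This has norm at most $C(L)\zeta$. Group the other terms by a divided part $I$. Each group has Hilbert–Schmidt norm at most $2^j\zeta$, since the rows of $K$ have length at most $\zeta$. Each row or column meets at most $C(L)$ groups. By (N2), the correction has norm at most $C'(L)\zeta$, which is as small as we wish. This completes the induction. ∎

We can now construct the fictitious cover of $G$. The parameters are chosen in the order $n$, $R$, $\Delta\ge\alpha$, then $\epsilon$ and $\eta$, and finally the girth.

**Step 1.** Delete every edge that contains a vertex of degree greater than $\Delta$, or that lies on a cycle shorter than the required girth.

**Step 2.** On the remaining hypergraph, run $R$ rounds of the noisy recursion for laws, starting from $\mu_n$. Assign the resulting laws $\pi^R_{i\to a}$ to the messages of the vertices, and the induced laws to the messages of the edges.

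**Step 3.** Make these laws exactly consistent, as follows. If one more round changes every outgoing probability at $i$ by at most $\beta$, add $n(\pi^R_{i\to a}-\pi^{R+1}_{i\to a})$ to the uniform reset law on each of its bonds. Otherwise, reset $i$ with probability one, using the laws $\pi^R_{i\to a}$. In both cases each value is sent through a reset with probability at least $\beta$.

**Step 4.** For each component, lift the laws to the universal cover and take the spins of the message process. Apply Lemmas 5 and 6 with level $D(1+k\Delta)$ and $r_0=4$. Take the product of the resulting pseudo-expectations over the components.

**Step 5.** Put $\nu_i'=(1+\sigma_i)/2$. Set $\nu_i=0$ if $i$ lies in a deleted edge, and otherwise set
$$
\nu_i=\nu_i'\prod_{a\ni i}\Big(1-\prod_{j\in a}\nu_j'\Big).
$$

*Proof of Theorems 1 and 2(b).* Each $\nu_i$ is a Boolean function of degree at most $1+k\Delta$, and the product of the $\nu_i$ over any edge of $G$ vanishes identically. Hence Step 5 gives an admissible pseudo-expectation of level $D$.

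Before the flips, no edge has all spins equal to $1$. So for $i$ outside the deleted edges, $\tilde{\mathsf E}\nu_i$ is within $O_\Delta(\epsilon+\eta)$ of the probability that the unflipped spin is $1$.

By local convergence and the convergence of $\pi_n^R$, the second case of Step 3 affects an arbitrarily small fraction of the vertices once $R$ and then $\Delta$ are large. Likewise, Step 1 alters an arbitrarily small fraction of the neighborhoods of depth $R+2$. On the Poisson tree, the laws entering a vertex are independent, and $\mathsf E\pi_n^R=\mu_n$. Thus, w.h.p., $N^{-1}\sum_i\tilde{\mathsf E}\nu_i$ is arbitrarily close to $(1-1/n)\Pr(w>S)$, where $S$ is built from $\mu_n$.

Since $w\le1$, size-biasing gives
$$
\Pr(w>S)\ge\mathsf E[w;\,w>S]=\mathsf E(w-S)^++c\,\mathsf E[u;\,w-S>u].
$$
The law of $(w-S)^+$ is within $1/n$ of $\mu_n$ in total variation. Among $\alpha$ samples of $\mu_n$, a positive minimum is attained twice with probability $O(1/n)$. By symmetry, the last expectation is therefore $\frac k\alpha\mathsf EY+O(1/n)$. Along our subsequence, the right side tends to $1-x(\mu)$.

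We conclude that for every fixed $D$ and $\varepsilon>0$, w.h.p.
$$
\tau_D\le(x(\mu)+\varepsilon)N .
$$
With Lemma 2, this proves Theorem 1. With Eq. (8), it proves Theorem 2(b) for $\delta=(x_c-x(\mu))/2$, which does not depend on $D$. ∎

In summary, no fixed level of the SoS hierarchy asymptotically improves on the RS bound for the min-VC on sparse random uniform hypergraphs. For every edge size, each fixed level $D\ge\alpha$ first fails at $e/(\alpha-1)$, where leaf removal fails. On random graphs, these levels are asymptotically exact if and only if $c\le e$. The relation proposed in Ref. [6] thus holds, in this sense, for the whole hierarchy, and the gap is inherited by every relaxation that a fixed level dominates.

These results have three limits. They concern certified lower bounds, and they do not exclude algorithms that find nearly minimum covers above the threshold without proving it. The level is fixed as $N\to\infty$, and we obtain no explicit rate at which it may grow. Finally, for $\alpha\ge3$ the strict gap is proved only on an interval above $c_*$. At larger average degrees, Theorem 1 gives a gap wherever $x_{\rm RS}<x_c$, but we do not determine that set.

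---

[1] R. M. Karp, in *Complexity of Computer Computations* (Plenum, 1972), p. 85.

[2] J. B. Lasserre, SIAM J. Optim. **11**, 796 (2001); P. A. Parrilo, Ph.D. thesis, Caltech (2000).

[3] M. Laurent, Math. Oper. Res. **28**, 470 (2003).

[4] M. Weigt and A. K. Hartmann, Phys. Rev. Lett. **84**, 6118 (2000).

[5] R. M. Karp and M. Sipser, Proc. 22nd FOCS, 364 (1981); M. Bauer and O. Golinelli, Eur. Phys. J. B **24**, 339 (2001).

[6] S. Takabe and K. Hukushima, arXiv:1301.5769.

[7] T. Dewenter and A. K. Hartmann, arXiv:1201.1814.

[8] S. Takabe and K. Hukushima, arXiv:1601.04273; arXiv:1605.04679.

[9] G. Schoenebeck, Proc. 49th FOCS, 593 (2008); P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer, Proc. 49th STOC, 132 (2017).

[10] C. Jones, A. Potechin, G. Rajendran, M. Tulsiani, and J. Xu, arXiv:2111.09250.

[11] P. K. Kothari, A. Potechin, and J. Xu, arXiv:2406.18429.

[12] D. Kunisky and X. Yu, arXiv:2404.17012.

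[13] D. Gamarnik, T. Nowicki, and G. Swirszcz, Random Struct. Algorithms **28**, 76 (2006).

[14] M. Mézard and G. Parisi, J. Stat. Phys. **111**, 1 (2003).

[15] D. J. Aldous and A. Bandyopadhyay, Ann. Appl. Probab. **15**, 1047 (2005).

[16] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

[17] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003); D. Panchenko and M. Talagrand, Probab. Theory Relat. Fields **130**, 319 (2004); M. Bayati, D. Gamarnik, and P. Tetali, Ann. Probab. **41**, 4080 (2013).

[18] L. Giraitis and D. Surgailis, in *Dependence in Probability and Statistics* (Birkhäuser, 1986), p. 21.

[19] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators* (Springer, 1987), Chap. 3.

[20] E. Csóka, B. Gerencsér, V. Harangi, and B. Virág, Random Struct. Algorithms **47**, 284 (2015).
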